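# Depth-Independent Regret for Cooperative Contextual Bandits with Subcontracting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative contextual bandits of Tekin and van der Schaar, a learner may hand an instance to another learner, whose arms it cannot see, and receives only the reward. We ask how the regret compounds when the called learner may observe a private context and hand the instance on again. We show that it does not compound. Let every learner act greedily on sample means, started from one fictitious reward proportional to the size of the network behind each choice. On a tree of size $K$ and any depth, the regret is then at most $\sqrt{KT/2}+5K/2$. There is no training phase, and no estimate is ever exchanged. Without contexts, this is asymptotically within a factor $e/(e-1)$ of the best centralized algorithm. A second index gives logarithmic gap-dependent regret, also independent of the depth. Without size information, the regret can be exponentially larger. Finally, a UCB learner that treats other UCB learners as arms, with a shared clock, has sublinear regret on every instance exactly when they have at most six arms each.

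## I. Introduction

This paper studies online learning by learners that subcontract. In the model of Tekin and van der Schaar [1], a learner either pulls one of its arms or calls another learner, which pulls one of its own. The called learner is still learning, so its early rewards understate its worth. The algorithms of [1] handle this with a training phase, whose rewards the caller leaves out of its estimates. The authors suggest that every index policy without such a phase has linear regret on some instance.

A call in [1] ends after one hop. We let the called learner observe a further context, hidden from the caller, and then call a third learner.

**Example 1.** A website forwards a visitor to a retailer. The retailer consults its own customer records, then shows an item or forwards the visitor to a supplier, which does the same. The website learns only whether a sale took place.

Each learner must now allow for the mistakes of those below it, who are themselves allowing for others. If every level inflates this allowance by a constant factor, the loss relative to a centralized learner is exponential in the depth. Is such a loss necessary?

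Let $K$ count the arms and context observations in the tree of possible routes. We prove four results.

1. An index with two numbers per choice has regret at most $\sqrt{KT/2}+5K/2$ at any depth (Theorem 1). For the Hölder contexts of [1], it gives the centralized order $T^{(\alpha+D)/(2\alpha+D)}$ with no logarithmic factor (Corollary 1).
2. A second index has regret $O(K\log(KT)/\Delta)$ at any depth, where $\Delta$ is the smallest positive gap (Theorem 2).
3. Both indices use an upper bound on the size of each choice. Without size information, a network with $2H$ arms can force regret $\Omega(\sqrt{2^HT})$ (Theorem 3).
4. For ordinary UCB with a shared clock, the linear regret suggested in [1] is possible exactly when a called learner may have seven or more arms (Theorem 4).

Section II reviews earlier work and Section III gives the model. Sections IV and V analyze the two algorithms. Section VI treats size information, and Section VII concludes.

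## II. Related Work

The closest work runs a bandit rule at every node of a tree. UCT [2] can have regret that is super-exponential in the depth [3], [4]. Coquelin and Munos [3] repair it with bonuses that grow with the height of a node. On a binary tree of depth $H$, their leading term is $\tilde O((1+\sqrt2)^H\sqrt T)$, or about $K^{1.27}\sqrt T$. Shah, Xie and Xu [5] use polynomial bonuses, with constants that depend on the depth.

Kao, Wei and Subramanian [6] obtain $\tilde O(\sqrt{KT})$ for a leader and a follower by scaling the leader's bonus with the follower's number of actions. This already shows that training can be avoided at two levels. Their extension to deeper hierarchies enlarges the bonus constant at every level. Guo, Wang and Zhu [7] study layers of UCB learners that share one pool of arms. The guarantees in [3], [5]–[7] for deep hierarchies do not cover random contexts between the levels.

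Corralling [8]–[10] combines base algorithms under a master and loses at least a constant factor each time it is applied. Arora, Marinov and Mohri [9] also show that a UCB master over UCB bases with local counters can have nearly linear expected regret because of rare events. The failure in Theorem 4 occurs with deterministic rewards.

Centralized algorithms for decision trees and Markov decision processes [11]–[13] use information from several nodes at once. The square-root bounds in [11], [12] carry logarithmic factors, which Theorem 1 removes for stochastic trees with terminal rewards.

| | Depth | Private contexts | Leading regret term |
|---|---|---|---|
| Modified UCT [3] | any (binary) | no | about $K^{1.27}\sqrt T$, times logarithms |
| Leader and follower [6] | 2 | no | $\tilde O(\sqrt{KT})$ |
| Centralized [11] | any | all are shared | $\tilde O(\sqrt{KT})$ |
| This work | any | yes | $\sqrt{KT/2}$ |

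*Table I. Comparison with earlier bounds.*

Several ingredients are borrowed. Optimistic initial values are classical (see [14]), and bonuses of order $1/n$ appear for ordinary bandits in [15]. Following the lowest value reached by an index goes back to Weber [16] and the analysis of MOSS [17]. Lemma 2 uses the total-variance idea from reinforcement learning [18], and Lemma 4 uses the heavy–light distinction of [19]. The new step is an invariant that passes through both choices and hidden contexts without loss.

## III. Problem Formulation

Seen from the learner that receives the instances, the network is a finite rooted tree with three kinds of nodes.

- A *decision node* is a learner together with the contexts it knows. Its children are its choices.
- At a *context node* $v$, a learner observes a new context. The node has at least two children, and one is drawn from an unknown law $P_v$.
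- An *arm* is a leaf. It draws a reward from an unknown law on $[0,1]$.

In each slot $t=1,\dots,T$, one instance travels from the root to an arm, and the reward is passed back along the route. All draws are independent of the past. Equivalently, each arm and context node has its own independent i.i.d. sequence, called its *tape*, whose $n$th entry is used at the $n$th visit.

A caller passes on the contexts it knows and gets back only the reward. Thus a decision node observes only its own choices and the rewards that follow them. A learner reachable along several routes, or under several contexts, appears once for each. If several learners receive instances, each has its own tree and counters. Costs are zero except in Corollary 1.

**Definition 1.** Integers $K_v$ are *size bounds* if
$$
K_v\ge 1 \text{ at arms},\qquad K_v\ge\sum_cK_c \text{ at decision nodes},\qquad K_v\ge1+\sum_cK_c\text{ at context nodes},
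$$
where $c$ ranges over the children of $v$. We write $K$ for the bound at the root.

The smallest valid $K_v$ is the number of arms and context nodes at or below $v$. Each learner knows $K_c$ for its own choices and needs nothing else about their structure. This extends the known bound $F_{\max}$ of [1]: a learner with $F_i$ arms and $M-1$ partners has $K=F_i+(M-1)F_{\max}$.

### A. Optimal Routing with Complete Information

The value $\mu_v$ of an arm is its mean. At a decision node $\mu_v=\max_c\mu_c$, and we fix a maximizing child $c^*(v)$. At a context node $\mu_v=\sum_cP_v(c)\mu_c$. The value $\mu^*$ of the root is the largest expected reward of any routing policy.

### B. The Regret of Learning

Let $n_v(t)$ be the number of instances that pass through $v$ in the first $t$ slots, and let $S_v(t)$ be their total reward. We omit $t$ when it is clear. The regret is
$$R(T)=T\mu^*-\mathrm E[S_{\rm root}(T)].$$

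## IV. A Fixed Credit Algorithm

Both algorithms use a *credit* $b(k,n)\ge0$ that is nondecreasing in each argument and satisfies
$$b(k,n)+b(k',n')\le b(k+k',n+n').\tag{1}$$
The *index* of a node is
$$u_v=\frac{S_v+b(K_v,n_v)}{n_v+1}.$$
Every decision node selects a child of largest index, with ties broken arbitrarily. It can compute these indices from its own observations.

The *Fixed Credit Algorithm* (FCA) takes $b(k,n)=hk$, with one parameter $h$ common to all learners. At each decision node it runs as follows.

> 1. Set $u_c=hK_c$ and $n_c=0$ for every choice $c$.
> 2. When an instance arrives, select a choice $c$ with the largest $u_c$.
> 3. Receive the reward $r$ and pass it to the caller, if any.
> 4. Set $n_c\leftarrow n_c+1$, then $u_c\leftarrow u_c+(r-u_c)/(n_c+1)$. Return to step 2.

### A. Analysis of the Regret of FCA

The first lemma shows that a decision node loses nothing. It holds on every sample path and for every credit.

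**Lemma 1.** Let $v$ be a decision node. If some child $c^*$ has $u_{c^*}(t)\ge y$ for all $0\le t\le T$, then $u_v(t)\ge y$ for all $0\le t\le T$.

*Proof.* We claim that every child satisfies
$$S_c+b(K_c,n_c)\ge n_cy.\tag{2}$$
This is clear if $n_c=0$. Otherwise, just before its last selection, $c$ had count $n_c-1$ and index at least $y$. The numerator of its index was therefore at least $n_cy$, and it has not decreased since.

For $c^*$, the hypothesis gives (2) with right side $(n_{c^*}+1)y$. Summing over the children and using (1) gives $S_v+b(K_v,n_v)\ge(n_v+1)y$. ∎

Random draws do lower the index. The next lemma pays for this loss with the concavity of a quadratic. For $h>5/2$, put
$$\theta=\frac1{2h-5},\qquad \Phi(y)=y+\theta y(1-y).$$

**Lemma 2.** Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\bar y$, and let
$$V=\min\Big\{\bar y,\ \inf_{n\ge0}\frac{h+Y_1+\dots+Y_n}{n+1}\Big\}.\tag{3}$$
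Then $V\in[0,1]$ and $\mathrm E\,\Phi(V)\ge \mathrm E\,\Phi(Y_1)$.

*Proof.* Clearly $0\le V\le\bar y$. Let $\sigma^2$ be the variance of $Y_1$. If $\sigma=0$ then $V=\bar y$, so assume $\sigma>0$. Put
$$\psi(\lambda)=\frac{e^\lambda-1-\lambda}{\lambda}=\sum_{j\ge1}\frac{\lambda^j}{(j+1)!}.$$
For $|x|\le1$ and $\lambda>0$ we have $e^{\lambda x}\le1+\lambda x+x^2\lambda\psi(\lambda)$. Hence, with $z=\sigma^2\psi(\lambda)$,
$$\exp\Big(\lambda\sum_{s\le n}(\bar y-Y_s-z)\Big)$$
is a nonnegative supermartingale starting at 1.

If $\bar y-V>z$, then for some $n$ the sum in the exponent exceeds $h-\bar y+z\ge h-1$. Ville's maximal inequality gives
$$\mathrm P\big(\bar y-V>\sigma^2\psi(\lambda)\big)\le e^{-\lambda(h-1)}.$$
Since $\psi$ increases from $0$ to $\infty$, integration yields
$$\mathrm E[\bar y-V]\le\sigma^2\int_0^\infty\psi'(\lambda)e^{-\lambda(h-1)}d\lambda=\sigma^2\sum_{j\ge1}\frac1{(j+1)(h-1)^j}\le\frac{\sigma^2}{2(h-2)}.$$
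Finally, $\Phi'\le1+\theta$ on $[0,1]$ and $(1+\theta)/(2(h-2))=\theta$. Therefore
$$\mathrm E\,\Phi(V)\ge\Phi(\bar y)-\theta\sigma^2=\mathrm E\,\Phi(Y_1).\qquad∎$$

The same $\Phi$ appears on both sides, so the lemma can be applied at any number of levels.

**Lemma 3.** Under FCA with $h>5/2$, every node $v$ has a random variable $V_v\in[0,1]$, determined by the tapes at or below $v$, such that
$$u_v(t)\ge V_v\ \text{ for all }t\le T,\qquad \mathrm E\,\Phi(V_v)\ge\mu_v.$$

*Proof.* We use induction from the leaves.

At an arm, apply (3) to its tape. The first claim holds because $K_v\ge1$. The second follows from Lemma 2 and $\Phi(y)\ge y$ on $[0,1]$.

At a decision node, take $V_v=V_{c^*(v)}$ and use Lemma 1.

At a context node with tape $C_1,C_2,\dots$, condition on all tapes strictly below $v$. The numbers $V_c$ are then fixed, and the variables $Y_s=V_{C_s}$ are i.i.d. Define $V_v$ by (3), using their conditional mean. By induction,
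$$S_v+hK_v\ge h+\sum_c(S_c+hK_c)\ge h+\sum_cn_cV_c=h+\sum_{s\le n_v}Y_s\ge(n_v+1)V_v.$$
Applying Lemma 2 conditionally and then averaging gives
$$\mathrm E\,\Phi(V_v)\ge\sum_cP_v(c)\,\mathrm E\,\Phi(V_c)\ge\mu_v.\qquad∎$$

**Theorem 1.** If all learners run FCA with $h>5/2$, then on every network
$$R(T)\le hK+\frac{T}{8h-20}.$$
In particular, $h=5/2+\sqrt{T/(8K)}$ gives
$$R(T)\le\sqrt{KT/2}+\tfrac52K.$$

*Proof.* Let $V$ be the variable of Lemma 3 at the root. Then $S_{\rm root}(T)\ge TV-hK$. Since $\Phi(y)\le y+\theta/4$, we have $\mathrm EV\ge\mu^*-\theta/4$. ∎

**Remark 1.** Take any tree with $K$ arms and no context nodes. By Lemma 5 in the Appendix, even a centralized algorithm has worst-case regret at least $(1-e^{-1}-o(1))\sqrt{KT/2}$ as $K\to\infty$ and $T/K\to\infty$. So FCA is within a factor $e/(e-1)+o(1)\approx1.58$ of optimal, whatever the shape of the tree.

**Remark 2.** Lemma 1 assumes nothing about how the other children produce their rewards. Theorem 1 therefore needs only the learners on optimal routes to follow FCA.

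### B. Continuous Contexts

We now use the context model of [1], on a tree of any depth without context nodes. An arbitrary fixed sequence $x(t)\in[0,1]^D$ is passed along with the calls. The mean of each arm $f$ satisfies
$$|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha.$$
The root pays a known cost $d_c$ for choice $c$. Regret is measured against the best net mean at each context.

The learners split $[0,1]^D$ into $m^D$ equal cubes and run FCA separately in each. The root selects by $u_c-d_c$.

**Corollary 1.** With $h=1+\sqrt{T/(8Km^D)}$,
$$R(T)\le\sqrt{Km^DT/2}+Km^D+2LD^{\alpha/2}Tm^{-\alpha}.$$
For $T\ge K$ and $m=\lceil(T/K)^{1/(2\alpha+D)}\rceil$, this is $O\big(K^{\frac{\alpha}{2\alpha+D}}T^{\frac{\alpha+D}{2\alpha+D}}\big)$, with a constant depending only on $L,D,\alpha$.

*Proof.* Fix a cube $p$ with $T_p$ arrivals. Let $f$ have the best net mean at its center, let $c^*$ be the root's choice leading to $f$, and put $y=\inf_{x\in p}\pi_f(x)$. Throughout $p$, the best net mean is at most $y-d_{c^*}+2LD^{\alpha/2}m^{-\alpha}$.

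Let $V=\min\{y,\min_tu_f(t)\}$. For $z>0$, Hoeffding's lemma shows that $\exp\big(8z(n_f(y-z)-S_f)\big)$ is a supermartingale. As in Lemma 2, $\mathrm P(y-V>z)\le e^{-8z(h-1)}$. Hence $\mathrm E[y-V]\le1/(8(h-1))$.

Lemma 1, applied along the route to $f$, gives $u_{c^*}\ge V$ at all times. At the root, the argument for (2) then gives
$$S_c-n_cd_c+hK_c\ge n_c(V-d_{c^*})$$
for every choice $c$. The net reward in $p$ is thus at least $T_p(V-d_{c^*})-hK$. Take expectations and sum over the cubes. ∎

For $\alpha\le1$, the exponent of $T$ is the centralized minimax exponent [20]. The exponent in [1], for one hop, is $(2\alpha+D)/(3\alpha+D)$.

## V. A Growing Credit Algorithm

### A. The GCA Algorithm

FCA grants the whole credit at the start, which is wasteful when gaps are large. The *Growing Credit Algorithm* (GCA) releases it gradually:
$$b(k,n)=12\sqrt{\ell\rho(k)n}+4\ell k,\qquad \rho(k)=2k-\sqrt k,\qquad \ell=\log(3KT^2).$$
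The function $\rho$ is increasing and superadditive on $k\ge1$, so (1) follows from the Cauchy–Schwarz inequality. The term $-\sqrt k$ leaves a surplus whenever subtrees are joined, and this surplus pays for the noise at context nodes.

### B. Analysis of the Regret of GCA

**Lemma 4.** With probability at least $1-2/(3T)$, we have $u_v(t)\ge\mu_v$ for all nodes $v$ and all $t\le T$.

*Proof.* We first fix an event on the tapes. At an arm, Hoeffding's inequality shows that the first $n$ rewards sum to at least $n\mu_v-\sqrt{n\ell/2}$, except with probability $e^{-\ell}$.

At a context node $v$, let $c_1$ be a child with the largest size bound, and put $q=1-P_v(c_1)$. Among the first $n$ entries of the tape, let $n_c$ count those equal to $c$, and put $n'=n-n_{c_1}$. The variance of $\mu_{C_s}$ is at most $\mathrm E(\mu_{C_s}-\mu_{c_1})^2\le q$. By the Bernstein and Chernoff inequalities, each of
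$$\sum_cn_c\mu_c\ge n\mu_v-\sqrt{2nq\ell}-\ell/3,\qquad n'\ge nq-\sqrt{2nq\ell}$$
fails with probability at most $e^{-\ell}$. The second implies $nq\le2n'+2\ell$, so together they give
$$\sum_cn_c\mu_c\ge n\mu_v-2\sqrt{\ell n'}-3\ell.\tag{4}$$

There are at most $K$ tapes. All these bounds therefore hold for every $n\le T$, except with probability $2KTe^{-\ell}=2/(3T)$. On this event we use induction from the leaves. The claim is immediate at arms, and Lemma 1 gives it at decision nodes.

At a context node, sum the claims for the children. Using (4) and $\sum_c\mu_c\ge\mu_v$, we obtain
$$S_v+\sum_cb(K_c,n_c)+2\sqrt{\ell n'}+3\ell\ge(n_v+1)\mu_v.$$
Since $4\ell\sum_cK_c+3\ell\le4\ell K_v$, it remains to show that
$$\sum_c\sqrt{\rho(K_c)n_c}+\tfrac16\sqrt{n'}\le\sqrt{\rho(K_v)n_v}.\tag{5}$$

Put $k'=\sum_{c\ne c_1}K_c\ge1$ and $A=\sum_{c\ne c_1}\rho(K_c)\le2k'$. Two applications of Cauchy–Schwarz bound the left side of (5) by
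$$\sqrt{\big(\rho(K_{c_1})+(\sqrt A+\tfrac16)^2\big)n_v}\ \le\ \sqrt{\big(\rho(K_{c_1})+A+\tfrac12\sqrt{k'}\big)n_v},$$
where we used $\sqrt2/3+1/36<1/2$. Because $K_c\le K_{c_1}$ for all $c$,
$$
\begin{aligned}
\rho(K_v)-\rho(K_{c_1})-A&\ge\sum_c\sqrt{K_c}-\sqrt{K_{c_1}+k'}\\
&\ge\sum_{c\ne c_1}\Big(\sqrt{K_c}-\frac{K_c}{2\sqrt{K_{c_1}}}\Big)\ge\tfrac12\sqrt{k'}.
\end{aligned}
$$
This proves (5). ∎

For a child $c$ of a decision node $v$, let $\Delta_c=\mu_v-\mu_c$. Call $c$ a *first mistake* if $\Delta_c>0$ and all earlier choices on its route have gap zero. Let $\mathcal B$ be the set of first mistakes. Their subtrees are disjoint, so $\sum_{c\in\mathcal B}K_c\le K$.

**Theorem 2.** If all learners run GCA, then on every network
$$R(T)\le1+\min\Big\{17\sqrt{\ell KT}+4\ell K,\ \ 327\,\ell\sum_{c\in\mathcal B}\frac{K_c}{\Delta_c}\Big\}.$$

*Proof.* The first bound is Lemma 4 at the root, since $12\sqrt2<17$.

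For the second, the values $\mu_v$ along a route form a martingale until just before the first mistake. If there is no mistake, this martingale ends in the reward. Hence
$$R(T)=\mathrm E\sum_{c\in\mathcal B}\big[n_c(T)(\mu_c+\Delta_c)-S_c(T)\big].\tag{6}$$

Every reward obtained through $c$ has conditional mean at most $\mu_c$. By the Azuma–Hoeffding inequality and a union bound over counts,
$$S_c\le n_c\mu_c+\sqrt{n_c\ell/2}$$
holds for all $c\in\mathcal B$ and all slots, except with probability $KTe^{-\ell}=1/(3T)$. The failure of this event or that of Lemma 4 contributes at most 1 to (6).

Assume both events hold. Let $n$ and $S$ be the count and reward of $c\in\mathcal B$ just before its last selection. Its index was then at least $\mu_c+\Delta_c$, so
$$(n+1)(\mu_c+\Delta_c)-S\le b(K_c,n).\tag{7}$$
It follows that $n\Delta_c\le18\sqrt{\ell K_cn}+4\ell K_c$, and thus $\sqrt n\le19\sqrt{\ell K_c}/\Delta_c$. By (7), the term of $c$ in (6) is at most $b(K_c,n)\le327\,\ell K_c/\Delta_c$. ∎

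**Remark 3.** Lemma 4 also allows nodes where an opponent chooses the child, with $\mu_v=\min_c\mu_c$ and $K_v\ge\sum_cK_c$. At such a node one simply sums the children's inequalities. Suppose the opponent runs GCA on the rewards $1-r$, and $T\ge \ell K$. With probability $1-O(1/T)$, the average reward is then within $O(\sqrt{\ell K/T})$ of the value of the game tree, at any depth.

## VI. Discussion

### A. Necessity of Size Information

Consider a chain of $H$ learners, each with choices labelled 0 and 1, and an unknown string $\omega\in\{0,1\}^H$. For $i<H$, choice $\omega_i$ of learner $i$ calls learner $i+1$. Its other choice calls a learner with just two arms. Learner $H$ has two arms, and its arm $\omega_H$ is Bernoulli with mean $1/2+\epsilon$. All other arms are fair coins.

This network has $2H$ arms. Given the true sizes, FCA has regret at most $\sqrt{HT}+5H$.

**Theorem 3.** Suppose the learners know $H$, $T$, their positions and the slot number, but not $\omega$. For $T\ge2^H$, any algorithms they use have regret $\Omega(\sqrt{2^HT})$ for some $\omega$ and $\epsilon$.

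*Proof.* Build a complete binary tree of depth $H$, and let every node at level $i$ run a copy of learner $i$'s algorithm. This is an algorithm for a bandit with $2^H$ arms, and it does not depend on $\omega$. Give leaf $\omega$ mean $1/2+\epsilon$ and make the others fair coins.

An instance that leaves the path to $\omega$ returns a fresh fair coin. The copies on this path therefore have the same joint law as the learners in the chain, and the two regrets are equal. Apply Lemma 5. ∎

### B. Treating a Learner as an Arm

We return to the one-hop model of [1], with a single context and an arrival at learner 1 in every slot. The other learners have no arrivals of their own and have at most $F\ge2$ arms each.

Let $g\ge1$ be nondecreasing, with $g(t)\to\infty$ and $g(t)=o(t)$. Consider a choice with $n$ past selections and sample mean $\bar r$. In slot $t$ its UCB index is
$$\bar r+\sqrt{g(t)/n}\ \text{ for an arm},\qquad \bar r+\beta\sqrt{g(t)/n}\ \text{ for a learner},$$
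where $\beta>0$. Untried choices have infinite index. Define
$$\kappa(F)=\max_{0\le w\le1}\frac{(F-1)w(1-w)}{\sqrt{1+(F-1)w^2}}.$$

**Theorem 4.** Let every learner select by the UCB index. If $\beta\ge\kappa(F)$, then $R(T)=o(T)$ on every instance. If $\beta<\kappa(F)$, some instance has linear regret. In particular, $\beta=1$ gives sublinear regret on every instance if and only if $F\le6$.

*Proof. Sufficiency.* Fix tapes on which the strong law of large numbers holds, and fix $\epsilon>0$. Choose $n_0$ so that every arm's sample mean is within $\epsilon$ of its mean after $n_0$ or more pulls. Choose $n_1\ge4n_0$ with $g(n_1)>4n_0$.

Consider a called learner whose best arm has mean $\pi$. It pulls an arm with count at least $n_1$ only when the best arm has count at least $n_0$. Otherwise the best arm's bonus would be larger by more than 1.

At slot $t$, let this learner have $n$ past calls and total reward $S$. Let $N$ be the count of its best arm and $N_f+1$ the count of each other arm $f$. If $N_f\ge n_1$, comparing indices at the last pull of $f$ gives
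$$\pi-\pi_f\le2\epsilon+\sqrt{g(t)}\,\big(N_f^{-1/2}-N^{-1/2}\big)_+.$$
With $J=\{f:n_1\le N_f\le N\}$, it follows that
$$n\pi-S\le Fn_1+3\epsilon n+\sqrt{g(t)}\sum_{f\in J}\Big(\sqrt{N_f}-\frac{N_f}{\sqrt N}\Big).$$

If $J$ is nonempty, write $\sum_{f\in J}N_f=(F-1)w^2N$ with $w\in[0,1]$. By Cauchy–Schwarz, the last sum is at most $(F-1)w(1-w)\sqrt N$. Since $n\ge N(1+(F-1)w^2)$, this is at most $\kappa(F)\sqrt n$.

The learner's index is therefore at least $\pi-3\epsilon-Fn_1/n$. It is also at least 1 whenever $n\le\beta^2g(t)$. As $\epsilon$ is arbitrary, its lower limit as $t\to\infty$ is at least $\pi$. The index of each arm likewise has lower limit at least the arm's mean.

If a suboptimal choice is selected infinitely often, its sample mean has upper limit at most its value. Eventually it is selected only when its bonus is at least half its gap. So it is selected $O(g(T))=o(T)$ times almost surely, and bounded convergence gives $R(T)=o(T)$.

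*Necessity.* Choose $w\in(0,1)$ such that, with $Q=1+(F-1)w^2$,
$$\eta=\frac{(F-1)w(1-w)}{Q}-\frac{\beta}{\sqrt Q}>0.$$
All rewards are deterministic. For a small $\delta>0$, learner 2 has one arm paying $1/2$ and $F-1$ arms paying $1/2-\delta(1/w-1)$. Learner 1 has one arm paying $1/2-\eta\delta/2$.

We claim that learner 2 is never called while all its indices are at most $1/2+\delta$. Suppose slot $t$ is the first exception. Every earlier pull by learner 2 had index above $1/2+\delta$. Each arm's count therefore lies between $g(t)/(1/2+\delta-\pi_f)^2$ and that number plus one.

Up to factors $1+O(\delta^2)$, uniformly in $t$, the best arm has count $g(t)/\delta^2$ and each other arm has count $w^2g(t)/\delta^2$. The index of learner 2 is then $1/2-\eta\delta+O(\delta^3)$. For small $\delta$ this is below the index of learner 1's own arm, a contradiction.

The upper bounds on the counts thus hold forever, and learner 2 is called $O(g(T))$ times. Every other slot costs $\eta\delta/2$.

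*The threshold.* The function $\kappa$ is nondecreasing, and $w=1/3$ gives $\kappa(7)\ge4/\sqrt{15}>1$. For $F=6$,
$$5w(1-w)<\frac{2+5w}{3}\le\sqrt{1+5w^2}.$$
The first inequality is $15w^2-10w+2>0$, and the second is Cauchy–Schwarz. Hence $\kappa(6)<1$. ∎

We have $\kappa(F)\le\sqrt{F-1}$, and $w=F^{-1/3}$ shows that $\kappa(F)\sim\sqrt F$. So a UCB caller must scale its bonus with the square root of the size, as [6] and GCA do.

## VII. Conclusion

Subcontracting does not compound regret, even when every learner holds private contexts and only rewards travel back. It is enough that each learner knows a size bound for each choice and grants it credit in proportion.

The size $K$ counts a learner once for every route and context history, and our algorithms share no observations between these copies. It remains open when the number of distinct learners can replace this count in networks with known wiring. We also do not know the exact minimax regret of an individual tree with context nodes.

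## Appendix: A Centralized Lower Bound

The following is the standard argument of [21], [22], with the constant tracked. Write $\mathrm{kl}$ for the Bernoulli relative entropy and $\mathrm{Ent}$ for the binary entropy, both in nats.

**Lemma 5.** Let $2\le K\le T$, and put
$$\epsilon=\tfrac12\sqrt{1-e^{-2(K-1)/T}},\qquad \gamma_K=\tfrac K{K-1}\mathrm{Ent}(1/K).$$
Among $K$ Bernoulli arms, let a uniformly random one have mean $1/2+\epsilon$ and the rest have mean $1/2$. Every algorithm has average regret at least $(1-e^{-1})e^{-\gamma_K}\epsilon T$.

This is $\Omega(\sqrt{KT})$, and it is asymptotic to $(1-e^{-1})\sqrt{KT/2}$ as $K\to\infty$ and $T/K\to\infty$.

*Proof.* Let $A_t$ be the arm pulled in slot $t$. Let $\mathrm P_a$ be the law when $a$ is the better arm, and $\mathrm P_0$ the law when all arms are fair. Since $\mathrm{kl}(1/2,1/2+\epsilon)=(K-1)/T$, the chain rule and data processing give
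$$\mathrm{kl}\big(\mathrm P_0(A_t=a),\mathrm P_a(A_t=a)\big)\le\tfrac{K-1}T\,\mathrm E_0[n_a(t-1)].$$
Put $q_t=K^{-1}\sum_a\mathrm P_a(A_t=a)$. Averaging over $a$ and using joint convexity,
$$\Big(1-\frac1K\Big)\log\frac1{1-q_t}-\mathrm{Ent}(1/K)\le\mathrm{kl}(1/K,q_t)\le\frac{(K-1)(t-1)}{KT}.$$
Thus $1-q_t\ge e^{-\gamma_K-(t-1)/T}$. The average regret is $\epsilon\sum_t(1-q_t)$, and $\sum_{t\le T}e^{-(t-1)/T}\ge(1-e^{-1})T$. ∎
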